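\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mem}{\operatorname{mem}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\popp}{p_{\mathrm{opp}}}
\newcommand{\podds}{p_{\mathrm{odds}}}
\newcommand{\peven}{p_{\mathrm{even}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Is Gaming the Cheapest Way to Be Fair?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fairness gap can be closed by helping a whole group a little, or it can be gamed by predicting perfectly on a small part of the group. We determine which of the two the smallest fair model does when the disadvantaged group consists of many weakly correlated Gaussian subpopulations. If the number of subpopulations is large compared with their signal-to-noise ratio, we prove an all-or-nothing law: changing the accuracy on a subpopulation by any fixed amount takes as much memory as making it perfect. This gives the memory needed for equal opportunity and for equalized odds, with exact leading constants and without any restriction on the architecture. Every model that reaches equal opportunity with asymptotically minimal memory games the metric. If the number of subpopulations is at most proportional to the signal-to-noise ratio, no such model does.
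\end{abstract}

\section{Introduction}

Group fairness metrics compare averages. A gap in equal opportunity disappears if everybody in the disadvantaged group is served slightly better, and it also disappears if a few are served perfectly and nothing is done for the rest. Pepin, Igel and Selvan~\cite{pis} call the second option \emph{gaming}. They model it by a base classifier together with a \emph{memorized} subpopulation on which no errors are made, and they compute how large this subpopulation has to be.

Two questions motivate their work: how attractive gaming is to whoever builds the model, and whether bias can be removed without it. Their analysis cannot settle either one, because it assumes the form of the classifier and assigns no cost to the alternatives. Perfect memorization might be an extreme case that an economical learner would never choose.

We answer both questions for a long-tailed group, taking the memory of the model as the cost. The group consists of $N$ subpopulations with one training record each. Records lie in $\RR^d$ and have a small correlation $\rho$ with the other members of their subpopulation. The model may be an arbitrary randomized function of the features. In particular, it may superpose many records in the same parameters or keep a little information about every record. The answer depends on the \emph{load} $\lambda=N/(\rho^2d)$.

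The paper makes three contributions.
\begin{enumerate}
\item At heavy load, $\lambda\to\infty$, we find a single price
\[
s=\frac d2\log\frac{1}{1-2\log\lambda/(\rho^2d)}
\]
for each subpopulation whose predictions are changed by a fixed amount. The same price buys perfect prediction (Theorem~\ref{thm:law}).
\item We deduce the exact memory cost of equal opportunity and of equalized odds (Theorem~\ref{thm:cost}). Every cheapest model for equal opportunity has the form assumed in~\cite{pis}, and its memorized mass is given by their threshold (Theorem~\ref{thm:rigid}). Forbidding gaming raises the cost by a factor that is unbounded as the gap shrinks (Corollary~\ref{cor:even}).
\item At bounded load the conclusion reverses, and cheapest models are nearly perfect on almost no subpopulation. For a symmetric binary task with $\lambda\to0$, they all give the same accuracy to almost every subpopulation (Theorem~\ref{thm:light}).
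\end{enumerate}

The following examples show how the results can be read.

\begin{example}[A tender]\label{ex:tender}
A classifier for two balanced labels is $82\%$ accurate on each label in one group and $80\%$ accurate in a second, long-tailed group. A contractor must close the gap with as small a model as possible. At heavy load, the result is perfect on one tenth of the second group and remains at $80\%$ on the other nine tenths. Raising every subpopulation to $82\%$ takes five times as much memory.
\end{example}

\begin{example}[Model compression]
Suppose an accurate model is pruned, quantized or distilled to size $pNs$. At heavy load, all but a fraction $p$ of the subpopulations then receive the treatment of a subpopulation that was never seen. No compression method can spread the remaining benefit more widely. Compression has been observed to harm part of the long tail far more than the average~\cite{hooker}.
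\end{example}

\begin{example}[Better features]
Making the features more informative increases $\rho^2d$. Once this quantity is comparable to $N$, perfect prediction on a positive fraction of the group is no longer part of any cheapest solution. The incentive to game in this way is gone, although the metric is unchanged.
\end{example}

\paragraph{Related work.}
It is well known that group averages can conceal the treatment of subgroups~\cite{dwork,kearns,hkrr}. Chang and Shokri~\cite{chang} found experimentally that fairness constraints increase memorization. These works and~\cite{pis} do not compare the cost of gaming with that of all other repairs.

Our data model follows the long-tail view of Feldman~\cite{feldman}. The closest lower bounds are those of Brown et al.~\cite{brown} and of Feldman, Kornowski and Lyu~\cite{fkl}, whose Gaussian clusters we use. For binary labels, the strong data processing argument of~\cite{fkl} gives order $\rho^{-2}$ per cluster, with a constant that tends to zero with the advantage over chance. See~\cite{flt} for its extension to estimation. At heavy load our bound is larger by a factor of order $\log\lambda$, does not depend on the advantage, and has the exact constant. The last two properties are what determine the form of the optimal models.

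A factor $\log N$ does appear when the label is the identity of the cluster, so that the model must choose among $N$ answers. This is the setting of the cluster labeling bound in~\cite{brown}, of the storage trade-off for identification systems~\cite{tuncel}, and of the Gaussian memory law in~\cite{past}. With two labels a model need not identify any cluster, and the main difficulty is to show that it gains nothing from this freedom. Other related results concern filters without false negatives~\cite{goswami} and linear associative memories~\cite{barnfield}.

Our lower bound combines two known techniques. One is the regularity argument of~\cite{ttv}, which also underlies~\cite{hkrr}. The other is decomposition along the F\"ollmer process, as in~\cite{lehec,eldan}, with the pigeonhole step of correlation rounding~\cite{rt}. To our knowledge the resulting large deviation bound (Lemma~\ref{lem:shift}) and the all-or-nothing law are new.

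\section{Setting and Notation}

There are $K\ge2$ labels and two groups, $A=1$ and $A=0$. As in~\cite{pis}, a base classifier has confusion matrix $C^+$ on the first group and $C^-$ on the second. Rows are indexed by the true label, and we assume all entries are positive. The first group is left as it is, and we write $\beta_y=C^+_{y,y}$ for its accuracies.

The second group consists of $N$ equally likely subpopulations. Subpopulation $i$ has a fixed label $y_i$ and is represented by one record $x_i$. The records $S=(x_1,\dots,x_N)$ are independent with law $\gamma=\mathcal N(0,I_d)$. A new member of subpopulation $i$ has features
\[
Z_i=\rho x_i+\sigma\xi,\qquad \sigma=\sqrt{1-\rho^2},
\]
where $\xi\sim\gamma$ always denotes independent noise. Its base prediction is drawn independently from row $y_i$ of $C^-$. We write $Th(x)=\EE h(\rho x+\sigma\xi)$ and $\gamma(h)=\int h\,d\gamma$. Logarithms are natural, and $\Phi$ is the standard normal distribution function.

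\begin{definition}[Repair]
Let $\mathcal G$ be the set of $K\times K$ stochastic matrices, with the entrywise maximum norm. A \emph{repair} is a measurable map $f\colon\RR^d\to\mathcal G$. Given features $z$ and base prediction $j$, it draws the final prediction from row $j$ of $f(z)$. Its \emph{response} on subpopulation $i$, its \emph{default response} and its accuracy on subpopulation $i$ are
\[
G_i=Tf(x_i),\qquad \bar G=\gamma(f),\qquad a_i=(C^-G_i)_{y_i,y_i}.
\]
\end{definition}

A constant repair is a post-processing in the sense of Hardt, Price and Srebro~\cite{hardt}. The default response is what a subpopulation absent from the training data receives on average.

\begin{definition}[Memory]
A \emph{learner} maps $S$ to a repair $f$, possibly at random. Its \emph{memory} is the mutual information $\mem=I(f;S)$. It has \emph{size} $b$ if $f$ belongs to a list of at most $e^b$ repairs fixed in advance.
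\end{definition}

Size $b$ implies $\mem\le b$. We prove lower bounds for memory and upper bounds for size, so the results hold for both notions.

All statements concern sequences of problems and learners with $N\to\infty$ and $\rho\to0$. The number $K$ and the matrices $C^\pm$ are fixed, and the fraction of subpopulations with label $y$ tends to $\pi_y>0$. The symbols $o_\PP$ and $O_\PP$ refer to convergence and boundedness in probability.

\begin{definition}[Closing a gap]
Let $\hat C$ be the confusion matrix of the repaired classifier on the second group. Its row $y$ is the average of row $y$ of $C^-G_i$ over the $i$ with $y_i=y$. A learner \emph{closes the equal opportunity gap} if $\hat C_{y,y}\to\beta_y$ in probability for all $y$. It \emph{closes the equalized odds gap} if $\hat C\to C^+$ in probability.
\end{definition}

Statistical parity costs nothing, since a constant repair can produce any distribution of predictions. For the other two metrics, define
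\begin{align}
\popp&=\min_{G\in\mathcal G}\sum_y\pi_y\frac{\bigl(\beta_y-(C^-G)_{y,y}\bigr)_+}{1-(C^-G)_{y,y}},\label{eq:popp}\\
\podds&=\min_{G\in\mathcal G}\sum_y\pi_y\Bigl(1-\min_j\frac{C^+_{y,j}}{(C^-G)_{y,j}}\Bigr),\label{eq:podds}
\end{align}
with $0/0=0$ and $c/0=\infty$ for $c>0$. We assume $\popp>0$, which says that post-processing alone cannot lift the second group to the level of the first.

\begin{definition}[Load]
The signal-to-noise ratio is $r=\rho^2d$ and the load is $\lambda=N/r$. Put $L=\log\lambda$ and $\theta=2L/r$. The load is \emph{bounded} if $\lambda=O(1)$. It is \emph{heavy} if
\[
L\to\infty,\qquad \rho^2L\to0,\qquad\limsup\theta<1.
\]
At heavy load we set $s=\frac d2\log\frac1{1-\theta}$.
\end{definition}

At heavy load, $s$ has order $L/\rho^2$, and $s\sim L/\rho^2$ if $\theta\to0$. The condition on $\theta$ keeps the subpopulations distinguishable. For example, $N=d$ and $\rho=d^{-1/4}$ give a heavy load with $s\sim\frac12\sqrt d\log d$.

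\section{Results}

We begin with the law from which the heavy-load results follow. It does not refer to any fairness metric. All proofs are in the appendix.

\begin{theorem}[All or nothing]\label{thm:law}
Suppose the load is heavy.
\begin{enumerate}
\item[(a)] For every fixed $\delta>0$, every learner satisfies
\[
\EE\,\#\{i:\|G_i-\bar G\|>\delta\}\le\frac{\mem}{s}+o(N).
\]
\item[(b)] Let $D\subseteq[N]$. Prescribe responses $G_i^*$ from a fixed finite subset of $\mathcal G$, with a common value for all $i\notin D$. Some learner of size $(|D|+o(N))s$ satisfies $\sum_i\EE\|G_i-G_i^*\|=o(N)$.
\end{enumerate}
\end{theorem}

The leading term in (a) does not depend on $\delta$. Improving a subpopulation by one percentage point over the default therefore costs as much as removing all its errors. The learner in (b) uses linear threshold units to route an input either to a stored answer or to the default.

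\begin{theorem}[The cost of fairness]\label{thm:cost}
Suppose the load is heavy. Every learner that closes the equal opportunity gap has $\mem\ge(\popp-o(1))Ns$, and some learner of size $(\popp+o(1))Ns$ closes it. The same holds for equalized odds with $\podds$ in place of $\popp$.
\end{theorem}

Take $G=I$ in \eqref{eq:popp}, suppose $C^-_{y,y}\le C^+_{y,y}$ for all $y$, and multiply by $\PP(A=0)$. The result is
\[
\sum_y\PP(Y=y,A=0)\,\frac{C^+_{y,y}-C^-_{y,y}}{1-C^-_{y,y}},
\]
the threshold for the memorized mass in~\cite{pis}. Once post-processing is optimized, this quantity thus governs all models, whatever their form. The next theorem shows that the cheapest ones do have the form assumed there.

\begin{theorem}[Every cheapest model games the metric]\label{thm:rigid}
Suppose the load is heavy, and a learner closes the equal opportunity gap with $\mem\le(\popp+o(1))Ns$. Fix $0<\delta<1-\max_y\beta_y$ and let $D_\delta=\{i:a_i\ge1-\delta\}$. Then
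\[
|D_\delta|=(\popp+o_\PP(1))N,\qquad \#\{i\notin D_\delta:\|G_i-\bar G\|>\delta\}=o_\PP(N).
\]
\end{theorem}

So the model is perfect on a fraction $\popp$ of the group. On the rest it has the same effect as a single post-processing of the base classifier. One can forbid this by requiring the target accuracy in each subpopulation, at the following price.

\begin{corollary}[The cost of not gaming]\label{cor:even}
Suppose the load is heavy, and for every $\delta>0$ all but $o_\PP(N)$ subpopulations have $a_i\ge\beta_{y_i}-\delta$. Then $\mem\ge(\peven-o(1))Ns$, where
\[
\peven=\min_{G\in\mathcal G}\sum_y\pi_y\mathbf 1\{(C^-G)_{y,y}<\beta_y\}\ \ge\ \min_y\pi_y.
\]
This bound is attained by a learner whose accuracy tends to one on every label counted in the minimum.
\end{corollary}

As $C^-$ approaches $C^+$, we have $\popp\to0$, while $\peven$ stays bounded below. The relative saving from gaming is therefore unbounded for small gaps.

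At bounded load, it pays to spread the memory over the group.

\begin{theorem}[Bounded load]\label{thm:light}
Suppose the load is bounded.
\begin{enumerate}
\item[(a)] A learner of size $O(N/\rho^2)$ closes both gaps. Every learner with $\mem=O(N/\rho^2)$ that closes the equal opportunity gap satisfies, as $\delta\to0$,
\[
\limsup_{N\to\infty}\frac1N\,\EE\,\#\{i:a_i\ge1-\delta\}=O\Bigl(\frac1{\log(1/\delta)}\Bigr).
\]
\item[(b)] Suppose also that $\lambda\to0$, $K=2$, $\pi_1=\pi_2$, $\beta_1=\beta_2=\beta>1/2$, and the rows of $C^-$ are equal. The least memory, and the least size, that closes the equal opportunity gap is
\[
(1+o(1))\,\frac{N\,\Phi^{-1}(\beta)^2}{2\rho^2}.
\]
Every learner that closes the gap with this memory has $\sum_i\EE|a_i-\beta|=o(N)$.
\end{enumerate}
\end{theorem}

For the task in (b), the two regimes give the two behaviours contrasted in~\cite{pis}. When $\lambda\to0$, every cheapest model improves the group uniformly. At heavy load, every cheapest model is perfect on a subgroup and leaves the others at the default.

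\section{Conclusion}

For a heavily loaded group, a base classifier with a perfectly memorized subpopulation is the only way to reach equal opportunity with minimal memory. No intent to deceive is needed for this outcome. A group-level requirement and pressure on model size are enough. To avoid it, one must either pay for more memory or lower the load.

The results are asymptotic and concern Gaussian subpopulations of equal mass with weak correlation. We do not treat fixed $\rho$, or growing loads with $\rho^2L\not\to0$. At bounded load we find the exact constant only in the case of Theorem~\ref{thm:light}(b). Our constructions search large codebooks, and we do not claim that standard training reaches the optimum. The lower bounds apply to every training method.

\appendix
\section{Proofs}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] If $U$ is $\ell$-Lipschitz, then $\gamma(e^{t(U-\gamma(U))})\le e^{t^2\ell^2/2}$ for all $t$ \cite[Ch.~5]{blm}.
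\item[(F2)] If $Q=\mathcal N(v,I_d)$ and $P$ has a smooth positive density, then $\KL(P\|Q)\le\frac12\EE_P|\nabla\log\frac{dP}{dQ}|^2$. This is the Gaussian log-Sobolev inequality \cite[Ch.~5]{blm}.
\item[(F3)] If $(X,Z)$ is jointly Gaussian with marginals $\gamma$ and cross-covariance $cI_d$, then $\operatorname{Var}\EE[h(Z)\mid X]\le c^2\operatorname{Var}h(Z)$. This follows from the Hermite expansion of $h$.
\item[(F4)] If $0\le h\le1$, then $Th$ is $(\rho/\sigma)$-Lipschitz, and so is $\Phi^{-1}(Th)$ when $0<\gamma(h)<1$. Indeed, by the Neyman--Pearson lemma, $Th(x)=\Phi(a)$ implies $Th(x')\le\Phi(a+\rho|x-x'|/\sigma)$.
\item[(F5)] For $2/d\le\eta<1$, the cap $\{w:w_1\ge\sqrt\eta\}$ of the unit sphere in $\RR^d$ has normalized measure at least $(1-\eta)^{(d-1)/2}/(6\sqrt{\eta d})$ \cite{brieden}.
\end{enumerate}
Since the records are independent, we also have
\begin{equation}\label{eq:super}
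\sum_iI(V;x_i)\le I(V;S)
\end{equation}
for every random variable $V$.

The lower bound rests on three lemmas. The first limits how many records a model can place in a rare set. The second replaces any function by a simple one with the same response to all short translations of $\gamma$. The third shows that the two functions then have the same response to all records outside a rare set.

\begin{lemma}\label{lem:count}
Let $\Omega_V\subseteq\RR^d$ be a set determined by a random variable $V$, with $\gamma(\Omega_V)\le e^{-t}$ for some constant $t>0$. Then
\[
\EE\,\#\{i:x_i\in\Omega_V\}\le\frac{I(V;S)+N\log2}{t}.
\]
\end{lemma}

\begin{proof}
The event $x_i\in\Omega_V$ has probability at most $e^{-t}$ under the product of the laws of $V$ and $x_i$. Data processing gives $I(V;x_i)\ge t\,\PP(x_i\in\Omega_V)-\log2$. Sum over $i$ and use \eqref{eq:super}.
\end{proof}

In the next two lemmas the load is heavy, $\delta\in(0,1)$ and $\varepsilon\in(0,1/4)$ are fixed, and
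\[
R^2=2(1-\varepsilon)L.
\]

\begin{lemma}\label{lem:reg}
For large $N$ there is a finite set $\mathcal H$ of functions $\RR^d\to[0,1]$ with $\log|\mathcal H|=o(N/\rho^2)$ and the following property. For every measurable $h\colon\RR^d\to[0,1]$, some $g\in\mathcal H$ satisfies
\[
|\EE(h-g)(v+\xi)|\le3\delta\quad\text{for all }|v|\le R.
\]
\end{lemma}

\begin{proof}
Let $e_v(z)=\exp(\ip vz-|v|^2/2)$ be the density of $v+\xi$ with respect to $\gamma$. Put $\Lambda=e^{(1-\varepsilon/2)L}$ and $k_v=\min(e_v,\Lambda)$. Then $\gamma(k_v^2)\le\Lambda$. For $|v|\le R$ and large $N$,
\[
\gamma(e_v-k_v)\le\PP\bigl(|v|^2/2+\ip v\xi>\log\Lambda\bigr)\le\Phi\Bigl(-\frac{\varepsilon L}{2R}\Bigr)\le\delta.
\]
Let $\mathcal V$ be a $\delta$-net in the ball of radius $R$ with $|\mathcal V|\le(1+2R/\delta)^d$.

Start from $g=0$. As long as $\pm\gamma((h-g)k_v)>\delta$ for some $v\in\mathcal V$ and some sign, replace $g$ by $g\pm(\delta/\Lambda)k_v$, clipped to $[0,1]$. Clipping does not increase $|h-g|$, so each step lowers $\gamma((h-g)^2)$ by at least $2\delta^2/\Lambda-\delta^2/\Lambda$. The procedure therefore stops within $\Lambda/\delta^2$ steps.

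Let $\mathcal H$ consist of all functions reachable in that many steps. Since $de^L=N/\rho^2$,
\[
\log|\mathcal H|\le\frac\Lambda{\delta^2}\log(2|\mathcal V|+1)=O(\Lambda d\log L)=o(N/\rho^2).
\]
The final $g$ has $|\gamma((h-g)e_v)|\le2\delta$ for $v\in\mathcal V$. Pinsker's inequality gives $\gamma(|e_v-e_{v'}|)\le|v-v'|$, which extends this to the bound $3\delta$ on the whole ball.
\end{proof}

\begin{lemma}\label{lem:shift}
For large $N$ the following holds. Let $h\colon\RR^d\to[-1,1]$ be measurable with $\EE h(v+\xi)\le3\delta$ for all $|v|\le R$. Then the set
\[
\Omega=\{x:|x|^2\le(1+\varepsilon)d,\ Th(x)>4\delta\}
\]
satisfies
\[
\log\frac1{\gamma(\Omega)}\ge\Bigl(1-\frac{7\varepsilon}{1-\theta}\Bigr)s.
\]
\end{lemma}

\begin{proof}
Put $s_0=\log(1/\gamma(\Omega))$. We may assume $s_0\le s$. All estimates below are uniform in $h$.

Let $(X_t)_{0\le t\le1}$ be a standard Brownian motion in $\RR^d$ conditioned on $X_1\in\Omega$. Write $q=\mathbf 1_\Omega/\gamma(\Omega)$, and for $t<1$ define
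\[
q_t(x)=\EE q(x+\sqrt{1-t}\,\xi),\qquad u_t=\nabla\log q_t(X_t).
\]
The functions $q_t$ are smooth and positive. The process $X$ is Markov, and its transition density from $(t,x)$ to $(t',x')$ is the Brownian one multiplied by $q_{t'}(x')/q_t(x)$. Since $\EE\nabla q_{t'}(x+\sqrt{t'-t}\,\xi)=\nabla q_t(x)$, the process $u$ is a martingale. Given $X_1$, the path is a Brownian bridge.

\emph{Step 1: a large drift forces $\Omega$ to be rare.} Let $W=(X_1-X_t)/\sqrt{1-t}$. Gaussian integration by parts gives $\EE[W\mid X_t]=\sqrt{1-t}\,u_t$. Put
\[
\mu_t=\frac{(1-t)\EE|u_t|^2}d,\qquad\zeta_t=\frac{\EE|W-\EE[W\mid X_t]|^2}d.
\]
The bridge representation gives $\EE|W|^2=(1-t)\EE|X_1|^2+td$, so
\begin{equation}\label{eq:shell}
\mu_t+\zeta_t\le1+\varepsilon.
\end{equation}
Next,
\[
\EE\KL(\operatorname{law}(W\mid X_t)\,\|\,\gamma)=\EE\log q(X_1)-\EE\log q_t(X_t)\le s_0,
\]
because $\EE\log q_t(X_t)$ is itself a relative entropy. The conditional differential entropy of $W$ given $X_t$ is at most $\frac d2\log(2\pi e\zeta_t)$. With $\psi(\zeta)=\zeta-1-\log\zeta\ge0$, we obtain
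\begin{equation}\label{eq:entropy}
s_0\ge\frac d2\bigl(\mu_t+\psi(\zeta_t)\bigr).
\end{equation}
In particular, $\EE|u_t|^2\le3s$ for $t\le\varepsilon$.

\emph{Step 2: some increment is nearly a translated Gaussian.} The interval $[0,\varepsilon]$ contains at least $\varepsilon/(2\rho^2)$ consecutive intervals of length $\rho^2$. Martingale increments are orthogonal, so one of these intervals, $[t,t+\rho^2]$, satisfies
\[
\EE|u_{t+\rho^2}-u_t|^2\le6\rho^2s/\varepsilon.
\]
Fix this $t$ and let $Z=(X_{t+\rho^2}-X_t)/\rho$. Given $X_t$, the density of $Z$ with respect to $\gamma$ is $q_{t+\rho^2}(X_t+\rho z)/q_t(X_t)$. Its log-density with respect to $\mathcal N(\rho u_t,I_d)$ thus has gradient $\rho(u_{t+\rho^2}-u_t)$ at $Z$. By (F2),
\begin{equation}\label{eq:close}
\EE\KL\bigl(\operatorname{law}(Z\mid X_t)\,\|\,\mathcal N(\rho u_t,I_d)\bigr)\le3\rho^4s/\varepsilon=O(\rho^2L)\to0.
\end{equation}

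\emph{Step 3: the translation is long.} Given $X_1$, the increment $Z$ has law $\mathcal N(\rho X_1,\sigma^2I_d)$, wherever the interval lies. Hence
\[
\EE[h(Z)\mid X_1]=Th(X_1)>4\delta.
\]
Also given $X_1$, the pair $(X_t,Z)$ is Gaussian with independent coordinate pairs. Their squared correlation is $t\rho^2/((1-t)\sigma^2)\le\rho^2/\sigma^2$. By (F3), and trivially if $t=0$,
\[
\bigl\|\EE[h(Z)\mid X_t,X_1]-Th(X_1)\bigr\|_{L^2}\le\rho/\sigma.
\]
Conditioning on $X_t$, we see that $\EE[h(Z)\mid X_t]$ is within $\rho/\sigma$ in $L^2$ of a variable that is at least $4\delta$.

Let $H(v)=\EE h(v+\xi)$. By \eqref{eq:close} and Pinsker's inequality, $\EE[h(Z)\mid X_t]-H(\rho u_t)\to0$ in $L^1$. It follows that $\PP(H(\rho u_t)\le3\delta)\to0$. The hypothesis on $h$ now gives $\PP(|\rho u_t|\le R)\to0$, so for large $N$
\[
\mu_t\ge(1-\varepsilon)(1-o(1))R^2/r\ge(1-3\varepsilon)\theta.
\]

By \eqref{eq:shell}, $\zeta_t\le1-\theta+4\varepsilon$. The function $\psi$ is convex with $\psi'(1-\theta)=-\theta/(1-\theta)$, so
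\[
\psi(\zeta_t)\ge\psi(1-\theta)-\frac{4\varepsilon\theta}{1-\theta}.
\]
Finally, $s=\frac d2(\theta+\psi(1-\theta))\ge d\theta/2$. Substituting in \eqref{eq:entropy},
\[
s_0\ge s-\frac{d\theta}2\cdot\frac{7\varepsilon}{1-\theta}\ge\Bigl(1-\frac{7\varepsilon}{1-\theta}\Bigr)s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(a)]
We may assume $\mem\le Ns$, and it suffices to prove the claim with $8\delta$ in place of $\delta$. Fix a small $\varepsilon>0$. For each of the $K^2$ entries $h$ of $f$, let $g_h$ be the first function in $\mathcal H$ that satisfies Lemma~\ref{lem:reg}. Taking $v=0$ gives $|\gamma(h)-\gamma(g_h)|\le3\delta$. We discard three sets of indices.

First, discard those with $|x_i|^2>(1+\varepsilon)d$. Their expected number is $o(N)$, since $d\to\infty$.

Second, discard the remaining $i$ with $|T(h-g_h)(x_i)|>4\delta$ for some entry $h$. By Lemma~\ref{lem:shift} applied to $\pm(h-g_h)$, these records lie in a set determined by $f$ of measure at most $2K^2e^{-(1-O(\varepsilon))s}$. As $s\to\infty$, Lemma~\ref{lem:count} bounds their expected number by $\mem/s+O(\varepsilon N)+o(N)$.

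Third, discard the $i$ with $|Tg_h(x_i)-\gamma(g_h)|>\delta$ for some $h$. By (F1) and (F4), these records lie in a set of measure at most $2K^2\exp(-\delta^2\sigma^2/(2\rho^2))$. This set is determined by the tuple $V=(g_h)_h$, and $I(V;S)\le K^2\log|\mathcal H|=o(N/\rho^2)$. By Lemma~\ref{lem:count}, their expected number is $o(N)$.

Every other index has $\|G_i-\bar G\|\le4\delta+\delta+3\delta$. Since $\varepsilon$ was arbitrary, the claim follows.
\end{proof}

All our constructions store one quantized direction for each block of records.

\begin{lemma}\label{lem:block}
Suppose $\eta d\to\infty$ and $\limsup\eta<1$. There is a set $\mathcal W$ of unit vectors with
\[
\log|\mathcal W|\le(1+o(1))\frac d2\log\frac1{1-\eta}
\]
and the following property. For every block $B$ of $n$ indices there are $w_B\in\mathcal W$ and $m_B\in\RR$, depending only on the records in $B$, such that
\[
m_B\ge(1-o_\PP(1))\sqrt{\eta r/n},\qquad\EE\bigl(\rho\ip{w_B}{x_i}-m_B\bigr)^2\le\rho^2\quad(i\in B).
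\]
\end{lemma}

\begin{proof}
Let $\kappa$ be the lower bound in (F5), and draw $\lceil\eta d/\kappa\rceil$ independent uniform unit vectors. For a given $x$, the probability that none satisfies $\ip wx\ge\sqrt\eta|x|$ is at most $e^{-\eta d}$. Hence some realization $\mathcal W$ fails only on a set of $\gamma$-measure at most $e^{-\eta d}$. It has the stated size because $\log(\eta d)=o(\eta d)$.

Put $x_B=n^{-1/2}\sum_{i\in B}x_i\sim\gamma$. Let $w_B$ maximize $\ip w{x_B}$ over $\mathcal W$, and let $m_B=\rho\ip{w_B}{x_B}/\sqrt n$. The first claim follows from $|x_B|^2/d\to1$ in probability. For the second, $x_i-x_B/\sqrt n$ is centred, has covariance $(1-1/n)I_d$, and is independent of $x_B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(b)]
Fix a small $\varepsilon>0$. Put $n=\lceil r/L^2\rceil$ and $\eta=(1+\varepsilon)^2n\theta$. If $n=1$, then $\eta$ is bounded away from one. If $n>1$, then $n\le2r/L^2$ and $\eta=O(1/L)$. In both cases $\eta d\ge2L/\rho^2\to\infty$, so Lemma~\ref{lem:block} applies and gives $m_B\ge(1+\varepsilon-o_\PP(1))\sqrt{2L}$.

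Split $D$ into blocks of $n$ indices with a common prescribed response. Only $O(n)=o(N)$ indices are left over, and there are at most $N/n\le L^2e^L$ blocks. Say that block $B$ \emph{fires} at $z$ if
\[
\ip{w_B}z\ge\tau,\qquad\tau=(1+\varepsilon/2)\sqrt{2L}.
\]
Let $f(z)$ be the response prescribed for the first block that fires. If none fires, use the response prescribed outside $D$.

For $i\in B$ we have $\ip{w_B}{Z_i}=m_B+O_\PP(1)$, so $B$ fires at $Z_i$ with probability tending to one. For $i\notin B$, the variable $\ip{w_B}{Z_i}$ is standard normal. The probability that some block not containing $i$ fires at $Z_i$ is therefore at most $L^2e^Le^{-\tau^2/2}\le L^2e^{-\varepsilon L}\to0$. Thus
\[
\EE\|G_i-G_i^*\|\le\PP(f(Z_i)\ne G_i^*)\to0
\]
uniformly over the indices that were not left over.

The repair is determined by the vectors $w_B$, so its size is at most
\[
(1+o(1))\frac{|D|}n\cdot\frac d2\log\frac1{1-\eta}\le(1+O(\varepsilon)+o(1))|D|s
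\]
in both cases. Let $\varepsilon\to0$ sufficiently slowly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Let $\nu_y$ be the empirical distribution of the responses $G_i$ with $y_i=y$. The tuple $(\bar G,\nu_1,\dots,\nu_K)$ takes values in a compact space. Every subsequence thus has a further subsequence along which the tuple converges in law and $\mem/(Ns)\to p\in[0,\infty]$. We keep the same symbols for the limit, and put
\[
M=C^-\bar G,\qquad\omega_y=1-\nu_y(\{\bar G\}).
\]
The map $(\bar G,\nu)\mapsto\nu\{G:\|G-\bar G\|>\delta\}$ is lower semicontinuous. Passing to the limit in Theorem~\ref{thm:law}(a) and then letting $\delta\to0$ gives
\begin{equation}\label{eq:budget}
\EE\sum_y\pi_y\omega_y\le p.
\end{equation}
Row $y$ of the limiting confusion matrix is $(1-\omega_y)M_y+\omega_yQ_y$. Here $M_y$ is row $y$ of $M$, and the probability vector $Q_y$ is the average of row $y$ of $C^-G$ under $\nu_y$ conditioned on $G\ne\bar G$. If $\omega_y=0$, it is arbitrary.

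If the equal opportunity gap is closed, then almost surely
\begin{equation}\label{eq:opp}
\beta_y=(1-\omega_y)M_{y,y}+\omega_yQ_{y,y},\qquad\text{so}\qquad\omega_y\ge\frac{(\beta_y-M_{y,y})_+}{1-M_{y,y}}.
\end{equation}
With \eqref{eq:budget} this gives $p\ge\popp$. If the equalized odds gap is closed, then $C^+_{y,j}\ge(1-\omega_y)M_{y,j}$ for all $y,j$, which gives $p\ge\podds$.

For the upper bounds, we first show that every minimizer $G$ of \eqref{eq:popp}, with $M=C^-G$, satisfies
\begin{equation}\label{eq:below}
M_{y,y}\le\beta_y\quad\text{for all }y.
\end{equation}
Suppose $M_{y,y}>\beta_y$. Since $\popp>0$, some $y'$ has $M_{y',y'}<\beta_{y'}$. Column $y$ of $G$ is nonzero and $C^-$ is positive, so $M_{y',y}>0$. Change the prediction $y$ to $y'$ with a small probability. This keeps $M_{y,y}>\beta_y$, raises $M_{y',y'}$, and leaves the other diagonal entries unchanged. The objective decreases, a contradiction.

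Now take a minimizer $G$ of \eqref{eq:popp} or \eqref{eq:podds}, put $M=C^-G$, and let $\omega_y$ be the coefficient of $\pi_y$ in that sum. Let $D$ contain a fraction $\omega_y+o(1)$ of the subpopulations with label $y$. Outside $D$ prescribe the response $G$. For $i\in D$ with $y_i=y$, prescribe the matrix whose rows all equal $Q_y$, chosen as follows.

For equal opportunity, $Q_y$ is the point mass at $y$, and \eqref{eq:below} shows that the resulting accuracy is $\beta_y$. For equalized odds, $Q_y=(C^+_y-(1-\omega_y)M_y)/\omega_y$, which is a probability vector by the choice of $\omega_y$. Labels with $\omega_y=0$ are left out of $D$. Theorem~\ref{thm:law}(b) provides the learner.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid} and Corollary~\ref{cor:even}]
Consider any subsequential limit as in the previous proof. Under the hypothesis of Theorem~\ref{thm:rigid}, we have $p\le\popp$. Then \eqref{eq:budget} and \eqref{eq:opp} force, almost surely, that $\sum_y\pi_y\omega_y=\popp$, that $\bar G$ minimizes \eqref{eq:popp}, and that equality holds in \eqref{eq:opp}.

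Equality implies $Q_{y,y}=1$ whenever $\omega_y>0$. So $\nu_y$ puts mass $\omega_y$ on responses with accuracy one. The rest of its mass is at $\bar G$, whose accuracy is at most $\beta_y<1-\delta$ by \eqref{eq:below}. In particular there is no mass at accuracy exactly $1-\delta$, and the continuous mapping theorem gives $|D_\delta|/N\to\popp$ in probability.

The conditions $(C^-G)_{y,y}\le1-\delta$ and $\|G-\bar G\|\ge\delta$ define a closed set of pairs $(G,\bar G)$ that has no mass in the limit. Upper semicontinuity gives the second claim. Both claims hold along every convergent subsequence, and hence along the whole sequence.

Under the hypothesis of Corollary~\ref{cor:even}, the limit $\nu_y$ is supported on responses with accuracy at least $\beta_y$. Thus $\omega_y=1$ whenever $M_{y,y}<\beta_y$, and \eqref{eq:budget} gives $p\ge\peven$. Every $G$ has at least one such label because $\popp>0$. To attain the bound, apply Theorem~\ref{thm:law}(b) with a minimizing $G$ outside $D$. Let $D$ consist of all subpopulations whose label is counted, and prescribe the correct label on them.
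\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:light}]
We first prove an inequality used in both parts. Let $h\colon\RR^d\to[0,1]$ be determined by $f$, and put
\[
U=\Phi^{-1}\bigl((1-2/N)Th+1/N\bigr),\qquad\bar U=\gamma(U).
\]
Then $|\Phi(U)-Th|\le1/N$, and $U$ is $(\rho/\sigma)$-Lipschitz by (F4). Averaging (F1) over a Gaussian $t$ gives, for $0<\kappa<1$,
\[
\gamma\Bigl(\exp\frac{\kappa\sigma^2(U-\bar U)^2}{2\rho^2}\Bigr)\le(1-\kappa)^{-1/2}.
\]
By the variational formula for relative entropy,
\[
\frac{\kappa\sigma^2}{2\rho^2}\EE(U(x_i)-\bar U)^2\le I(f;x_i)+\frac12\log\frac1{1-\kappa}.
\]
Taking $\kappa=1-\rho$ and using \eqref{eq:super}, we get
\begin{equation}\label{eq:quad}
\frac1N\sum_i\EE(U(x_i)-\bar U)^2\le(2+o(1))\frac{\rho^2\mem}N+o(1).
\end{equation}

\emph{Part (a), construction.} Fix a large integer $k$. Form at most $2k$ blocks of $n=\lfloor N/k\rfloor$ indices with a common label, leaving at most $Kn$ indices unused. Put $\tau=2\sqrt{\log k}$ and $\eta=9\tau^2n/r$. Then $\eta\le36\lambda(\log k)/k\le1/2$ for large $k$, and $\eta d\to\infty$. Lemma~\ref{lem:block} gives $m_B\ge(3-o_\PP(1))\tau$. Predict the label of the first block with $\ip{w_B}z\ge\tau$, or label $1$ if there is none.

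For $i\notin B$, the variable $\rho\ip{w_B}{x_i}$ has law $\mathcal N(0,\rho^2)$. Hence all but $o_\PP(N)$ of the used indices have $\rho\ip{w_B}{x_i}\ge2\tau$ for their own block and $\rho\ip{w_B}{x_i}\le1$ for all others. Their error is at most $\Phi(-\tau)+2k\Phi(1-\tau)$, which tends to zero as $k\to\infty$.

For a large fixed $k$, the confusion matrix $C'$ therefore lies in any given neighbourhood of $I$ with probability tending to one. Since $C^+$ is positive, $(C')^{-1}C^+$ is then a stochastic matrix. Post-process by the nearest stochastic matrix whose entries are multiples of $1/N$. This closes both gaps, with size $O(k\eta d+\log N)=O(N/\rho^2)$.

\emph{Part (a), few perfect subpopulations.} Fix labels $y\ne y'$, and let $U_j$ be the function $U$ for the entry $h=f_{j,y}$. With probability tending to one, a constant fraction of all subpopulations have label $y'$ and accuracy at least $\beta_{y'}/2$. Each of them has $(G_i)_{j,y}\le1-\beta_{y'}/2$ for some $j$. So there are constants $c_1\in(0,1)$ and $c_2$ such that, for some $j$, at least $c_1N$ indices have $U_j(x_i)\le c_2$.

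Let $c$ be the least entry of $C^-$, and let $\chi N$ be the number of $i$ with $y_i=y$ and $a_i\ge1-\delta$. These indices have $(G_i)_{j,y}\ge1-\delta/c$ for every $j$. For small $\delta$ and large $N$, they satisfy
\[
U_j(x_i)\ge c_\delta:=\Phi^{-1}(1-2\delta/c)>c_2.
\]
One of the two sets of values lies at distance at least $(c_\delta-c_2)/2$ from $\bar U_j$. Therefore
\[
\sum_j\frac1N\sum_i(U_j(x_i)-\bar U_j)^2\ge c_1\chi\,\frac{(c_\delta-c_2)^2}4.
\]
The left side has bounded expectation by \eqref{eq:quad}, and $c_\delta^2\sim2\log(1/\delta)$. Summing the resulting bound on $\limsup\EE\chi$ over $y$ proves the claim.

\emph{Part (b), construction.} Put $\tau=\Phi^{-1}(\beta)$. Negate the records with label $2$, which preserves their joint law. Apply Lemma~\ref{lem:block} to the single block $B=[N]$ with $\eta=\tau^2\lambda$, so that $\eta\to0$ and $\eta d=\tau^2N/\rho^2$. Predict label $1$ exactly when $\ip{w_B}z\ge0$.

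Each subpopulation has accuracy $\Phi(m_B)+o_\PP(1)$, and $m_B\ge\tau-o_\PP(1)$. Any excess over $\beta$ is removed by flipping the prediction with a probability that is a multiple of $1/N$. The size is at most $(1+o(1))\eta d/2+\log(N+1)$, as required.

\emph{Part (b), lower bound and uniformity.} Let $h(z)$ be the probability of predicting label $1$ at features $z$. It does not depend on the true label, because the rows of $C^-$ are equal. Match all but $o(N)$ indices into pairs $(i,j)$ with $y_i=1$ and $y_j=2$. For a uniformly random pair put
\[
\alpha_1=U(x_i),\qquad\alpha_2=-U(x_j),\qquad t=\frac{\alpha_1+\alpha_2}2,\qquad a=\frac{\Phi(\alpha_1)+\Phi(\alpha_2)}2.
\]
Closing the gap gives $\EE a\to\beta$. Since $(U(x_i)-\bar U)^2+(U(x_j)-\bar U)^2\ge2t^2$, inequality \eqref{eq:quad} gives
\begin{equation}\label{eq:t}
\EE t^2\le(2+o(1))\rho^2\mem/N+o(1).
\end{equation}

Among intervals of a given positive length, the centred one has the largest Gaussian measure. Applied to $[-\alpha_2,\alpha_1]$, this gives $a\le\Phi(t)$ for $t>0$, with equality only if $\alpha_1=\alpha_2$. For $t\le0$ we have $a\le1/2$. With $\ell=2\tau/\Phi'(\tau)$, the function $t^2-\ell\Phi(t)$ is strictly convex on $[0,\infty)$ and has its minimum at $\tau$. Hence
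\[
F:=t^2-\tau^2-\ell(a-\beta)\ge0.
\]
Taking expectations gives $\EE t^2\ge\tau^2-o(1)$, and \eqref{eq:t} yields the lower bound on $\mem$.

If the bound is attained, then $\EE F\to0$ by \eqref{eq:t}. Now $F\to0$ forces $t\to\tau$ and $\Phi(t)-a\to0$, and therefore $\alpha_1,\alpha_2\to\tau$. So both accuracies of the random pair tend to $\beta$ in probability, which is the last claim.
\end{proof}

\end{document}
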